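# On the principal components of Lipschitz-constrained skill discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** METRA is a method of unsupervised reinforcement learning that compresses the state through a Lipschitz encoder. On an ellipsoid it is known to perform principal component analysis, provided that the encoder is forced to be linear and the reward is squared. We remove both restrictions. Among all Lipschitz encoders with $k$ outputs, the principal projection is exactly optimal when $k\le4$, and optimal within a factor $1+1/(16(k-1))$ for larger $k$. For linear systems with a quadratic control cost it is exactly optimal for every $k$. With entropy regularization and an eigengap it is then the only solution up to a rigid motion, and we prove a stability bound that does not involve the dimension of the state.

## 1 Introduction

An agent that has not yet been given a task can prepare for one by learning a family of distinct behaviors, called skills. Many methods do so by maximizing the mutual information between the skill and the states visited (Gregor et al., 2016; Eysenbach et al., 2019; Sharma et al., 2020). This criterion ignores how far the agent travels. Lipschitz-constrained Skill Discovery (LSD) (Park et al., 2022) and Metric-Aware Abstraction (METRA) (Park et al., 2024) instead learn a 1-Lipschitz encoder $\phi$ with values in $\mathbb R^k$, and reward the skill $z\in\mathbb R^k$ for moving $\phi$ in the direction $z$. LSD uses the Euclidean distance between states. METRA uses the temporal distance, which is the time needed to go from one state to the other.

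The dimension $k$ is small, typically two or four for continuous skills, while the state may have many degrees of freedom. The encoder must discard most of them, and the agent has no incentive to explore what has been discarded. It is therefore important to know what an optimal encoder keeps.

The available theory gives a partial answer. Eysenbach et al. (2022) describe the skills that maximize mutual information, and Zheng et al. (2025) relate the implementation of METRA to contrastive learning. Reizinger et al. (2025) show that a contrastive variant recovers the state up to a linear map, under assumptions on the distribution of transitions and with enough output dimensions to retain the whole state. The closest result is that of Park et al. (2024). They assume that the state space, with its temporal distance, is isometric to an ellipsoid. They restrict $\phi$ to be linear in the coordinates of that ellipsoid, replace the reward by its square, and prove that principal component analysis (PCA) is optimal. They expect the nonlinear encoder to behave similarly, but to our knowledge this has remained unproved. The restriction is a serious one, since the coordinates of the ellipsoid are unknown to the learner. Moreover, their statement for the squared reward becomes false once nonlinear encoders are allowed (Section 4.3).

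We study the original reward over all Lipschitz encoders. In Section 2 we work on an ellipsoid. For $k\le4$ we prove that PCA is optimal and, given a gap between the axes, we determine all the solutions. For $k\ge5$ we do not obtain exact optimality in general, but we prove that no encoder improves on PCA by more than 1.6%. In Section 3 we replace the bounded state space by a linear system with a quadratic control cost, and there we obtain the exact answer for every $k$, with a quantitative bound for near-solutions. Section 4 treats encoders without compression and discrete time, and gives two counterexamples. Section 5 lists what remains open.

## 2 From METRA to PCA

We first recall the method. A skill $z\sim N(0,I_k)$ is drawn independently of the initial state $s_0$. A policy that knows $z$ is run for $T$ steps. The policy and the encoder are chosen together to maximize $\mathbb E\langle z,\phi(s_T)-\phi(s_0)\rangle$, subject to $\phi$ being 1-Lipschitz for the temporal distance. The following two assumptions are those of Park et al. (2024).

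**Embedding assumption.** The state space with its temporal distance is isometric to a compact set $K\subset\mathbb R^d$ with the Euclidean distance, and the policy can end the episode at any state it chooses.

The class of Lipschitz encoders does not depend on how the states are presented, for instance as images. We may thus identify the state space with $K$. The term involving $s_0$ has mean zero, and the best policy ends at a maximizer of $\langle z,\phi\rangle$. This leaves the following problem.

<div align="center">METRA</div>

$$
\begin{aligned}
\text{Maximize}\quad& W(\phi):=\mathbb E\sup_{x\in K}\langle z,\phi(x)\rangle,\quad\text{over }\phi:K\to\mathbb R^k,\\
\text{subject to}\quad&\|\phi(x)-\phi(x')\|\le\|x-x'\|\quad\text{for all }x,x'\in K.
\end{aligned}
$$

**Ellipsoid assumption.** $K=\{x:\sum_i x_i^2/a_i^2\le1\}$, with $a_1\ge\dots\ge a_d>0$ and $k<d$.

We regard $\mathbb R^j$ as the span of the first $j$ coordinate vectors. Let $P$ be the orthogonal projection onto $\mathbb R^k$, and let $K_k=K\cap\mathbb R^k$. Then $W(P)=\mathbb E(\sum_{i\le k}a_i^2z_i^2)^{1/2}$.

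**Theorem 1.** *Under these assumptions, let $\phi:K\to\mathbb R^k$ be 1-Lipschitz.*

*(i) Suppose that $k\le4$, or more generally that at most three of the $a_i$ are strictly larger than $a_k$. Then $W(\phi)\le W(P)$. If also $a_k>a_{k+1}$, equality holds if and only if $\phi(x)=Ox+b$ on $K_k$, for some orthogonal matrix $O$ and vector $b$. In that case, for every $z\ne0$, every maximizer of $\langle z,\phi\rangle$ lies in $K_k$.*

*(ii) For every $k\ge2$,*
$$W(\phi)\le\Big(1+\frac1{16(k-1)}\Big)W(P).$$

Thus, in case (i) and given the gap, the learned skills end in the principal subspace, and the encoder recovers the principal coordinates there up to a rigid motion.

The usual comparison of Gaussian processes bounds $W(\phi)$ by the Gaussian width of all of $K$, and makes no use of $k$. To bring in $k$, we cover $K$ with balls whose centers lie in $\mathbb R^{k-1}$. The image of each ball lies in a $k$-dimensional ball of the same radius, so it remains to control the image of the centers. We do this through a differential inequality, which we integrate first with the heat equation and then with the wave equation.

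Throughout, $z=R\theta$, where $R=\|z\|$ and $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and independent of $R$. We write $\rho=\mathbb ER$.

### 2.1 Covering the ellipsoid with balls

Let $a=a_k$, let $m\le k-1$ be the number of indices with $a_i>a$, and put $b_i^2=a_i^2-a^2$ for $i\le m$. Define
$$
C=\Big\{c\in\mathbb R^m:\sum_{i\le m}\frac{c_i^2}{b_i^2}\le1\Big\}\subset K,\qquad r(c)=a\Big(1-\sum_{i\le m}\frac{c_i^2}{b_i^2}\Big)^{1/2}.\tag{1}
$$
When $m=0$, this means $C=\{0\}$ and $r(0)=a$.

**Lemma 1.** *For each $x\in K$ there is $c\in C$ with $\|x-c\|\le r(c)$. The inequality can be made strict if $a_k>a_{k+1}$ and $x\notin K_k$.*

*Proof.* Take $c_i=b_i^2x_i/a_i^2$ for $i\le m$. Then $x_i-c_i=a^2x_i/a_i^2$, so
$$
\frac{\|x-c\|^2}{a^2}+\sum_{i\le m}\frac{c_i^2}{b_i^2}=\sum_{i\le m}\frac{x_i^2}{a_i^2}+\sum_{i>m}\frac{x_i^2}{a^2}\le\sum_i\frac{x_i^2}{a_i^2}\le1.
$$
The first inequality is strict if $x_i\neq0$ for some $i$ with $a_i<a$. ∎

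Since $\langle\theta,\phi(x)\rangle\le\langle\theta,\phi(c)\rangle+\|x-c\|$, we obtain
$$
\max_{x\in K}\langle\theta,\phi(x)\rangle\le\max_{c\in C}\big\{\langle\theta,\phi(c)\rangle+r(c)\big\}.\tag{2}
$$
For $w\in\mathbb R^m$ and $s\ge0$, the Cauchy–Schwarz inequality and its equality case give
$$
\max_{c\in C}\big\{\langle w,c\rangle+s\,r(c)\big\}=\Big(\sum_{i\le m}b_i^2w_i^2+a^2s^2\Big)^{1/2}.\tag{3}
$$
With $w=(\theta_1,\dots,\theta_m)$ and $s=1$, this equals $(\sum_{i\le k}a_i^2\theta_i^2)^{1/2}$. Hence (2) is an equality for $\phi=P$.

### 2.2 A differential inequality

In Sections 2.2 to 2.4 the setting is more general. We are given a nonempty set $C\subset\mathbb R^m$, a 1-Lipschitz map $\psi:C\to\mathbb R^k$ and a continuous function $r:C\to\mathbb R$. Either $C$ is compact, or $C=\mathbb R^m$ and $r$ is a negative definite quadratic form. For $y=(z,w)\in\mathbb R^k\times\mathbb R^m$, let
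$$
h(z,w)=\max_{c\in C}\big\{\langle z,\psi(c)\rangle+\langle w,c\rangle+r(c)\big\}.
$$
We also need a smooth version. For $\varepsilon>0$ and a positive measure $\nu$ on $C$ that is finitely supported or Gaussian, let
$$
h_\nu(z,w)=\varepsilon\log\int\exp\Big(\frac{\langle z,\ps i(c)\rangle+\langle w,c\rangle}{\varepsilon}\Big)\,\nu(dc).
$$
Both functions are convex and grow at most quadratically. Let $\nu_y$ be the probability measure whose density with respect to $\nu$ is proportional to this integrand. Define
$$
\Box=\Delta_w-\Delta_z,\qquad D(c,c')=\|c-c'\|^2-\|\psi(c)-\psi(c')\|^2\ge0.
$$
The Hessian of $h_\nu$ at $y$ is $1/\varepsilon$ times the covariance of $(\psi(c),c)$ under $\nu_y$. Therefore
$$
\Box h_\nu(y)=\frac1{2\varepsilon}\iint D(c,c')\,\nu_y(dc)\,\nu_y(dc')\ge0.\tag{4}
$$

Take a dense sequence $(c_j)$ in $C$, and choose $\varepsilon=1/N$ and $\nu=\sum_{j\le N}e^{r(c_j)/\varepsilon}\delta_{c_j}$. Then $h_\nu$ is within $(\log N)/N$ of the maximum over $c_1,\dots,c_N$. So $h_\nu\to h$ pointwise, and locally uniformly by convexity. It follows that $\Box h\ge0$ in the sense of distributions, that is, $\Box h$ is a nonnegative measure.

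### 2.3 Gaussian averages and the case of equality

Now let $z$ and $w$ be independent standard Gaussian vectors. For $0<t<1$, the density $g_t$ of $y_t=(\sqrt t\,z,\sqrt{1-t}\,w)$ satisfies $\partial_tg_t=-\frac12\Box g_t$. Hence $t\mapsto\mathbb Eh(y_t)$, which is continuous on $[0,1]$, is nonincreasing, and
$$
\mathbb Eh(0,w)-\mathbb Eh(z,0)=\frac12\int_0^1\!\!\int g_t\,d(\Box h)\,dt.\tag{5}
$$
The same holds for $h_\nu$.

This is the interpolation proof (Chatterjee, 2005) of the Sudakov–Fernique inequality with a drift (Vitale, 2000). We also need its case of equality. For finite $C$ and $r=0$, that case is due to Gorbovickis (2013).

**Lemma 2.** *We have $\mathbb Eh(z,0)\le\mathbb Eh(0,w)$, with equality if and only if $\psi$ preserves all distances in $C$.*

*Proof.* The inequality follows from (5). If $D\equiv0$, then $\Box h=0$ and there is equality. Conversely, equality forces $\Box h=0$, because $g_t>0$. We show that $\Box h=0$ implies $D\equiv0$.

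Let $Q(u,c)=\|c\|^2-\|u\|^2$ on $\mathbb R^k\times\mathbb R^m$. Let $G=\{(\psi(c),c):c\in C\}$, and let $V$ be the span of $G-G$. We know that $Q(p-q)\ge0$ for $p,q\in G$. Call a subset of $G$ *null* if $Q(p-q)=0$ for any two of its points. We must prove that $G$ is null. We begin with three observations.

(a) *If $G_1,G_2\subset G$ are null, then $Q(\bar p-\bar q)\ge0$ for all $\bar p\in\operatorname{conv}G_1$ and $\bar q\in\operatorname{conv}G_2$.* Write $\bar p=\mathbb Ep$ and $\bar q=\mathbb Eq$, where $p\in G_1$ and $q\in G_2$ are independent and finitely supported. With independent copies $p',q'$,
$$
Q(\bar p-\bar q)=\mathbb EQ(p-q)-\tfrac12\mathbb EQ(p-p')-\tfrac12\mathbb EQ(q-q')=\mathbb EQ(p-q)\ge0.
$$

(b) *Let $G_y\subset G$ be the compact set at which the maximum defining $h(y)$ is attained. Then $\partial h(y)=\operatorname{conv}G_y$, and the support function of $G_y$ is annihilated by $\Box$.* By the formula for the directional derivative of a maximum, this support function is the limit of $v\mapsto(h(y+sv)-h(y))/s$ as $s\downarrow0$. This identifies $\partial h(y)$. The convergence is locally uniform by convexity, and each of these functions is annihilated by $\Box$.

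(c) *If $Q\ge0$ on $V$, then $G$ is null.* Choose a $Q$-orthogonal basis $e_1,\dots,e_n$ of $V$. Up to a linear function, $h(y)=\tilde h(\langle y,e_1\rangle,\dots,\langle y,e_n\rangle)$ with $\tilde h$ convex on $\mathbb R^n$. The equation $\Box h=0$ reads $\sum_iQ(e_i)\,\partial_i^2\tilde h=0$, and each term is a nonnegative measure. If $Q(e_i)>0$, then $\tilde h$ is affine along every line parallel to the $i$th axis. But the $i$th coordinate is not constant on $G$, so on such a line $\tilde h$ dominates two affine functions with different slopes. This is impossible, and so $Q=0$ on $V$.

Suppose first that $C$ is compact and $r=0$, so that $h$ is the support function of $G$. We use induction on $\dim V$, the case $\dim V=0$ being trivial. Each point of the relative boundary of $\operatorname{conv}G$ lies in a face $\operatorname{conv}G_y$ of smaller dimension. By (b) and the induction hypothesis, such a $G_y$ is null. By (a), $Q(p-q)\ge0$ for any two relative boundary points $p,q$. Every vector of $V$ is a multiple of such a difference, so (c) applies.

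In the general case, every $G_y$ is null, by (b) and the case just treated. By (a), $Q(p-q)\ge0$ for all $p,q$ in the range of $\partial h$. This range contains the relative interior of the domain of the convex conjugate $h^*$ (Rockafellar, 1970, Theorems 23.4 and 23.5), and that domain contains $G$. So the differences $p-q$ cover a neighborhood of the origin in $V$, and (c) applies again. ∎

### 2.4 Spherical averages

Lemma 2 does not apply directly to (2), which involves a uniform direction and a fixed drift. Multiplying (2) by $R$ makes the direction Gaussian, but it also makes the drift random. We therefore need a comparison on the sphere.

**Lemma 3.** *Let $C$ be compact, and write $\pi\theta=(\theta_1,\dots,\theta_m)$. Suppose that either (a) $m\le3\le k$, or (b) $m=1$, $C$ is an interval and $r$ is concave. Then*
$$\mathbb Eh(\theta,0)\le\mathbb Eh(0,\pi\theta).$$

For $m\le2$, this can also be deduced from the results of Bezdek and Connelly (2002) on the Kneser–Poulsen conjecture. We have not seen the case $m=3$ in the literature. Our proof of (a) is a one-sided form of the mean value theorem of Ásgeirsson (1937) for the equation $\Box h=0$.

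*Proof.* (a) We may take $m=3$, by viewing $C$ as a subset of $\mathbb R^3$. By the approximation in Section 2.2, it suffices to treat a smooth function $h$ with $\Box h\ge0$. The function $(z,w)\mapsto h(0,w+\pi z)$ is annihilated by $\Box$. Hence
$$H(z,w)=h(z,w)-h(0,w+\pi z)$$
satisfies $\Box H\ge0$ and $H(0,w)=0$.

Let $u(t,w)=\mathbb EH(t\theta,w)$. We must show that $u(1,0)\le0$. The function $u$ is smooth, even in $t$, and zero at $t=0$, so $u/t^2$ is smooth. By the formula for the Laplacian in polar coordinates,
$$
u_{tt}+\frac{k-1}{t}u_t=\mathbb E(\Delta_zH)(t\theta,w)\le\Delta_wu.
$$
Put $\alpha=(k-1)/2\ge1$ and $v=t^\alpha u$. Then $v$ is $t^{\alpha+2}$ times a smooth function, and
$$
f:=v_{tt}-\Delta_wv\le\alpha(\alpha-1)\,\frac{v}{t^2}.\tag{6}
$$
Both $v$ and $v_t$ vanish at $t=0$. The formulas of Kirchhoff and Duhamel for the wave equation in three space dimensions (Evans, 2010, Section 2.4) give
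$$
v(t,w)=\int_0^t(t-s)\,\mathbb Ef\big(s,w+(t-s)\omega\big)\,ds,\tag{7}
$$
where $\omega$ is uniform on the unit sphere of $\mathbb R^3$.

Let $\kappa<\infty$ be the supremum of $\max(v,0)/t^{\alpha+2}$ over the cone $\{0<t\le1,\ \|w\|\le1-t\}$. For $(t,w)$ in this cone, the integral (7) only involves points of the cone. So (6) gives
$$
v(t,w)\le\alpha(\alpha-1)\,\kappa\int_0^t(t-s)s^\alpha\,ds=\frac{\alpha(\alpha-1)}{(\alpha+1)(\alpha+2)}\,\kappa\,t^{\alpha+2}.
$$
The fraction is less than one, so $\kappa=0$. In particular $u(1,0)\le0$.

(b) Take $c_0<\dots<c_N$ in $C$, and let $X_j=\langle\theta,\psi(c_j)\rangle+r(c_j)$. Then
$$\max_jX_j\le X_0+\sum_{j=1}^N(X_j-X_{j-1})_+.$$
With $\ell_j=\|\psi(c_j)-\psi(c_{j-1})\|$, the right-hand side has expectation
$$r(c_0)+\sum_{j=1}^N\mathbb E\big(\ell_j\theta_1+r(c_j)-r(c_{j-1})\big)_+.$$
Each summand is an even convex function of $\ell_j$, so it does not decrease when $\ell_j$ is raised to $c_j-c_{j-1}$. These are the values of $\ell_j$ for the map $c\mapsto(c,0,\dots,0)$. For that map, $(X_j)$ is unimodal because $r$ is concave, and the bound on $\max_jX_j$ is an equality. We conclude by refining the grid. ∎

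### 2.5 Exact optimality: proof of (i)

Take $C$ and $r$ as in (1), and let $\psi$ be the restriction of $\phi$ to $C$. By assumption $m\le\min(3,k-1)$. If $m\ge1$, one of the cases of Lemma 3 applies. If $m=0$, its conclusion is trivial. With (2) and (3), we get
$$
W(\phi)=\rho\,\mathbb E\max_{x\in K}\langle\theta,\phi(x)\rangle\le\rho\,\mathbb Eh(\theta,0)\le\rho\,\mathbb Eh(0,\pi\theta)=W(P).
$$

Suppose that $a_k>a_{k+1}$ and $W(\phi)=W(P)$. Both sides of (2) are continuous in $\theta$, so (2) is an equality for every $\theta$. By the strict inequality in Lemma 1, no $x\notin K_k$ attains the maximum on its left-hand side. Therefore
$$
\mathbb E\max_{x\in K_k}\langle z,\phi(x)\rangle=W(P)=\mathbb E\max_{x\in K_k}\langle z,x\rangle.
$$
Lemma 2, applied to $K_k$ with zero drift, shows that $\phi$ preserves distances on $K_k$. It is thus the restriction of a rigid motion of $\mathbb R^k$. Conversely, if $\phi$ is a rigid motion on $K_k$, restricting the maximum to $K_k$ gives $W(\phi)\ge W(P)$. ∎

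### 2.6 Arbitrary output dimension: proof of (ii)

We use (2), then Jensen's inequality in $R$, then Lemma 2 with drift $\rho r$, and finally (3):
$$
W(\phi)\le\mathbb E\max_{c\in C}\big\{\langle R\theta,\phi(c)\rangle+\rho\,r(c)\big\}\le\mathbb E\Big(R^2\sum_{i\le m}b_i^2\theta_i^2+\rho^2a^2\Big)^{1/2}.
$$
Put $U=R/\rho$, $S=\sum_{i\le k}a_i^2\theta_i^2$ and $t=1-a^2/S\in[0,1)$. The right-hand side equals $\rho\,\mathbb E[\sqrt S\,(tU^2+1-t)^{1/2}]$, whereas $W(P)=\rho\,\mathbb E\sqrt S$.

Let $L=tU+1-t$. We have $tU^2+1-t=L^2+t(1-t)(U-1)^2$. Also $L\ge t(1-t)(\sqrt U+1)^2$, since the difference is $(t\sqrt U-(1-t))^2$. Consequently,
$$
(tU^2+1-t)^{1/2}\le L+\frac{t(1-t)(U-1)^2}{2L}\le L+\tfrac12(\sqrt U-1)^2.
$$
The variable $U$ has mean one and is independent of $\theta$. Hence $W(\phi)\le(2-\mathbb E\sqrt U)\,W(P)$.

With $x=k/2$, the moments of the chi distribution give
$$\mathbb E\sqrt U=\frac{\Gamma(x+1/4)}{\sqrt{\Gamma(x)\,\Gamma(x+1/2)}}.$$
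On $[x,\infty)$, we have $(\log\Gamma)''\le\sum_{n\ge0}(x+n)^{-2}\le1/(x-\frac12)$. Bounding the second difference of $\log\Gamma$ with step $1/4$, we find
$$1-\mathbb E\sqrt U\le-\log\mathbb E\sqrt U\le\frac1{32(x-\frac12)}=\frac1{16(k-1)}.\qquad∎$$

## 3 Linear systems and quantitative bounds

We now let the agent move in all of $\mathbb R^d$ and charge it for its controls. In this model the answer is exact for every $k$.

Consider the system $x_{t+1}=Ax_t+Bu_t$ with $x_0=0$, run for $T$ steps. Assume that the controllability Gramian $\Sigma=\sum_{t<T}A^tBB^\top(A^t)^\top$ is invertible. Choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\ge\dots\ge\lambda_d>0$. As in LSD, the encoder is 1-Lipschitz for the Euclidean distance.

We subtract from the reward the cost $\frac12\sum_t\|u_t\|^2$. The cheapest way to reach $x$ costs $\frac12x^\top\Sigma^{-1}x$, so the best policy earns
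$$
J_0(\phi)=\mathbb E\max_{x\in\mathbb R^d}\big\{\langle z,\phi(x)\rangle-\tfrac12x^\top\Sigma^{-1}x\big\}.
$$

It is common to add $\varepsilon>0$ times the entropy of the controls (Haarnoja et al., 2018). Up to a constant, the total charge is then $\varepsilon$ times the Kullback–Leibler divergence of the control sequence from $N(0,\varepsilon I)$. By the Gibbs variational principle, the best policy earns
$$
J_\varepsilon(\phi)=\varepsilon\,\mathbb E_z\log\mathbb E_X\exp\big(\langle z,\phi(X)\rangle/\varepsilon\big),\qquad X\sim N(0,\varepsilon\Sigma).
$$

Let $\Lambda=\lambda_1+\dots+\lambda_k$. A direct computation gives $J_\varepsilon(P)=\Lambda/2$ for every $\varepsilon\ge0$. We write $\nabla\phi$ for the $k\times d$ Jacobian, which exists almost everywhere, and $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 2.** *For every $k<d$, every $\varepsilon\ge0$ and every 1-Lipschitz $\phi:\mathbb R^d\to\mathbb R^k$,*
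$$J_\varepsilon(\phi)\le J_\varepsilon(P).\tag{8}$$
*Suppose that $\lambda_k>\lambda_{k+1}$. If $\varepsilon=0$, equality holds if and only if $\phi$ is a rigid motion on $\mathbb R^k$. If $\varepsilon>0$, there is an orthogonal matrix $O$ such that*
$$
\mathbb E\|\nabla\phi(X)-OP\|_F^2\le\frac{8\,e^{\Lambda/\varepsilon}}{\lambda_k-\lambda_{k+1}}\,\big(J_\varepsilon(P)-J_\varepsilon(\phi)\big).\tag{9}
$$
*In particular, the maximizers for $\varepsilon>0$ are exactly the maps $x\mapsto OPx+b$.*

The dependence on the suboptimality and on the gap in (9) cannot be improved. Indeed, tilting the $k$th row of $P$ toward the next axis by a small angle $\beta$ lowers $J_\varepsilon$ by $\frac12(\lambda_k-\lambda_{k+1})\sin^2\beta$, and makes the left-hand side at least $\sin^2\beta$.

In the proof we put $\tau=\lambda_{k+1}$ and $\Xi=\operatorname{diag}(\lambda_i-\tau)_{i\le k}$, so that $\Lambda=k\tau+\operatorname{tr}\Xi$. This is the splitting used in the dual formula for a sum of largest eigenvalues (Overton and Womersley, 1993). It plays the role that the covering played in Section 2.1.

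### 3.1 The deterministic case

Let $m\le k$ be the number of indices with $\lambda_i>\tau$. On $C=\mathbb R^m$, let $r(c)=-\frac12\sum_{i\le m}c_i^2/(\lambda_i-\tau)$, and let $\psi$ be the restriction of $\phi$. Given $x$, define $c\in C$ by $c_i=(1-\tau/\lambda_i)x_i$. Comparing coordinate by coordinate gives
$$-\tfrac12x^\top\Sigma^{-1}x\le r(c)-\frac{\|x-c\|^2}{2\tau}.$$
The Lipschitz condition gives
$$\langle z,\phi(x)\rangle\le\langle z,\phi(c)\rangle+\frac{\tau\|z\|^2}{2}+\frac{\|x-c\|^2}{2\tau}.$$
Adding these inequalities and applying Lemma 2, we get
$$
J_0(\phi)\le\frac{k\tau}2+\mathbb Eh(z,0)\le\frac{k\tau}2+\mathbb Eh(0,w)=\frac{k\tau+\operatorname{tr}\Xi}{2}=\frac\Lambda2.
$$
If $\lambda_k>\lambda_{k+1}$, then $m=k$, and by Lemma 2 equality requires $\phi$ to preserve distances on $\mathbb R^k$. The converse follows by restricting the maximum in $J_0$ to $\mathbb R^k$.

### 3.2 Entropy regularization

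Let $\varepsilon>0$. Write $X=Y+\xi$, where $Y\sim\nu:=N(0,\varepsilon\Xi)$ takes values in $\mathbb R^k$, and $\xi$ is an independent centered Gaussian vector in $\mathbb R^d$ with covariance $\varepsilon\operatorname{diag}(\min(\lambda_i,\tau))\preceq\varepsilon\tau I$. The map $\psi(c)=\mathbb E\phi(c+\xi)$ is 1-Lipschitz on $\mathbb R^k$.

Gaussian concentration states that $\log\mathbb Ee^{f(g)-\mathbb Ef(g)}\le L^2/2$ when $f$ is $L$-Lipschitz and $g$ is standard Gaussian (Boucheron et al., 2013, Theorem 5.5). It gives
$$
\mathbb E_\xi\exp\Big(\frac{\langle z,\phi(c+\xi)\rangle}\varepsilon\Big)\le\exp\Big(\frac{\langle z,\psi(c)\rangle}\varepsilon+\frac{\tau\|z\|^2}{2\varepsilon}\Big).
$$
So $J_\varepsilon(\phi)\le k\tau/2+\mathbb Eh_\nu(z,0)$. Since $\mathbb Eh_\nu(0,w)=\frac12\operatorname{tr}\Xi$, equations (4) and (5) yield
$$
\frac\Lambda2-J_\varepsilon(\phi)\ge\frac1{4\varepsilon}\int_0^1\mathbb E\iint D\,d\nu_{y_t}\,d\nu_{y_t}\,dt\ge0.\tag{10}
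$$
This proves (8).

### 3.3 Stability: proof of (9)

At a fixed pair $(c,c')$, the density of $\nu_y\otimes\nu_y$ with respect to $\nu\otimes\nu$ has the form $\exp((\ell(y)-2h_\nu(y))/\varepsilon)$, with $\ell$ linear. We have $\mathbb E\ell(y_t)=0$ and $\mathbb Eh_\nu(y_t)\le\mathbb Eh_\nu(y_0)\le\Lambda/2$. By Jensen's inequality, the density has expectation at least $e^{-\Lambda/\varepsilon}$. With $Y'$ an independent copy of $Y$, (10) therefore gives
$$
\frac\Lambda2-J_\varepsilon(\phi)\ge\frac{e^{-\Lambda/\varepsilon}}{4\varepsilon}\,\mathbb ED(Y,Y').\tag{11}
$$

The quantity
$$\mathbb ED(Y,Y')=2\big(\varepsilon\operatorname{tr}\Xi-\mathbb E\|\psi(Y)-\mathbb E\psi(Y)\|^2\big)$$
is twice the variance lost by $\psi$. That only isometries lose no variance is the observation by which Arias-Castro and Pelletier (2013) identify the solutions of maximum variance unfolding on convex domains. We need a quantitative form of it.

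Let $f$ be a Lipschitz function of a standard Gaussian vector, and let $s_n$ be the squared norm of its Hermite component of degree $n$. Then $\operatorname{Var}f=\sum_{n\ge1}s_n$, $\mathbb E\|\nabla f\|^2=\sum_{n\ge1}ns_n$ and $\|\mathbb E\nabla f\|^2=s_1$. Hence
$$2\operatorname{Var}f\le\mathbb E\|\nabla f\|^2+\|\mathbb E\nabla f\|^2.$$
Put $M=\mathbb E\nabla\psi(Y)=\mathbb E[\nabla\phi(X)]P^\top$, a $k\times k$ matrix of operator norm at most one. Applying the last inequality to each coordinate of $\psi$, and using $\nabla\psi^\top\nabla\psi\preceq I$, we get
$$2\,\mathbb E\|\psi(Y)-\mathbb E\psi(Y)\|^2\le\varepsilon\operatorname{tr}\Xi+\varepsilon\operatorname{tr}(\Xi M^\top M).$$
It follows that
$$
\mathbb ED(Y,Y')\ge\varepsilon\operatorname{tr}\big(\Xi(I-M^\top M)\big)\ge\varepsilon(\lambda_k-\lambda_{k+1})\big(k-\|M\|_F^2\big).\tag{12}
$$

Let $O$ be an orthogonal factor in the polar decomposition of $M$. Then $\operatorname{tr}(O^\top M)$ is the sum of the singular values of $M$. These lie in $[0,1]$, so the sum is at least $\|M\|_F^2$. Also $\|\nabla\phi\|_F^2\le k$, because $\nabla\phi$ has $k$ rows and operator norm at most one. Therefore
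$$
\mathbb E\|\nabla\phi(X)-OP\|_F^2\le2k-2\operatorname{tr}(O^\top M)\le2\big(k-\|M\|_F^2\big).
$$
With (11) and (12), this proves (9). Finally, $X$ has a positive density, so at a maximizer $\nabla\phi=OP$ almost everywhere, and $\phi-OP$ is constant. ∎

## 4 The role of the assumptions

We return to the objective $W$ of Section 2.

### 4.1 Recovery without compression

When the encoder has enough outputs, the shape of the state space does not matter.

**Corollary 1.** *Under the Embedding assumption alone, with $k\ge d$, the solutions of METRA are exactly the maps $K\to\mathbb R^k$ that preserve all temporal distances.*

*Proof.* Apply Lemma 2 with $C=K$ and $r=0$. Distance-preserving maps exist because $k\ge d$. ∎

This identifies the entire state up to a rigid motion, including states at which no skill ends. It requires no assumption on the distribution of transitions.

### 4.2 Discrete time

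In discrete time, METRA only constrains pairs of adjacent states. Suppose that one step can move the state by at most $\eta$. After rescaling the encoder, the feasible set is
$$\mathcal F_\eta=\big\{\phi:\ \|\phi(x)-\phi(x')\|\le\eta\ \text{ whenever }\ \|x-x'\|\le\eta\big\}.$$

**Corollary 2.** *Assume the conditions of Theorem 1(i), with $a_k>a_{k+1}$. Let $\eta_n\to0$, and let $\phi_n\in\mathcal F_{\eta_n}$ satisfy $W(\phi_n)\ge\sup_{\mathcal F_{\eta_n}}W-o(1)$. Then*
$$\inf_{O,b}\ \sup_{x\in K_k}\|\phi_n(x)-Ox-b\|\to0,$$
*where the infimum is over orthogonal matrices $O$ and vectors $b$.*

*Proof.* We pass from local constraints to a Lipschitz limit by compactness, as in Arias-Castro and Pelletier (2013). Subdividing a segment gives $\|\phi_n(x)-\phi_n(x')\|\le\|x-x'\|+\eta_n$. Normalize $\phi_n(0)=0$. Every subsequence has a further subsequence that converges on a countable dense subset of $K$. By the preceding bound, it converges uniformly to a 1-Lipschitz map $\phi$. Now $|W(\phi_n)-W(\phi)|\le\rho\|\phi_n-\phi\|_\infty$ and $P\in\mathcal F_{\eta_n}$, so $W(\phi)\ge W(P)$. By Theorem 1(i), $\phi$ is a rigid motion on $K_k$. ∎

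### 4.3 Counterexamples

In two nearby problems, linear encoders are not optimal.

**The squared reward.** Let $K$ be an ellipsoid, let $k=2$, and start at the origin. The squared objective is $\mathbb E\max_x\langle z,\phi(x)-\phi(0)\rangle^2$, and PCA attains $a_1^2+a_2^2$. The 1-Lipschitz map $\phi(x)=((x_1)_+,(-x_1)_+)$, which keeps only the first axis and bends it, attains
$$a_1^2\,\mathbb E\max(z_1^2,z_2^2)=(1+2/\pi)\,a_1^2.$$
This is larger whenever $a_2^2<2a_1^2/\pi$. So the optimality of PCA among nonlinear encoders holds for the original reward and fails for its square.

**A convex set that is not an ellipsoid.** Let $K$ be the convex hull of the standard basis vectors $e_1,\dots,e_d$. Let $L$ be a $k\times d$ matrix of operator norm at most one. Then $\sum_i\|Le_i\|^4\le\|L\|_F^2\le k$, so
$$W(L)\le\Big(\sum_i\mathbb E\langle z,Le_i\rangle^4\Big)^{1/4}\le(3k)^{1/4}.$$
On the other hand, any map from the vertices to the sphere of radius $1/\sqrt2$ in $\mathbb R^k$ is 1-Lipschitz, and it extends to a 1-Lipschitz map on $K$ by Kirszbraun's theorem. Let the images of the vertices become dense as $d\to\infty$. In the limit the objective is at least $\rho/\sqrt2\ge\sqrt{(k-1)/2}$. Nonlinear encoders can thus beat linear ones by a factor that is unbounded in $k$.

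## 5 Discussion

Three questions remain.

- *Ellipsoids with $k\ge5$.* We expect that the factor in Theorem 1(ii) can be replaced by one. Our proof of Lemma 3 stops at $m=3$ because the fundamental solution of the wave equation is not a positive measure in higher dimensions. The missing cases would follow from the Kneser–Poulsen conjecture in $\mathbb R^k$, applied to balls of radii $s+r(c)$ with $s\to\infty$. The special form of $r$ may allow an easier argument.

- *Stability with little regularization.* The bound (9) deteriorates as $\varepsilon\to0$. Some loss is to be expected, since at $\varepsilon=0$ the encoder is determined only on the principal subspace. It would be useful to have a bound that is uniform in $\varepsilon$, with the error measured under the distribution of the terminal states.

- *Discrete skills.* METRA is also used with finitely many skills. Our comparisons rely on the rotation invariance of $z$, and we do not know what the optimal encoder is in that case.

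## References

Arias-Castro, E. and B. Pelletier (2013). On the convergence of maximum variance unfolding. *J. Mach. Learn. Res. 14*, 1747–1770.

Ásgeirsson, L. (1937). Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann. 113*, 321–346.

Bezdek, K. and R. Connelly (2002). Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math. 553*, 221–236.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Evans, L. C. (2010). *Partial Differential Equations* (2nd ed.). American Mathematical Society.

Eysenbach, B., A. Gupta, J. Ibarz, and S. Levine (2019). Diversity is all you need: learning skills without a reward function. In *ICLR*.

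Eysenbach, B., R. Salakhutdinov, and S. Levine (2022). The information geometry of unsupervised reinforcement learning. In *ICLR*.

Gorbovickis, I. (2013). Strict Kneser–Poulsen conjecture for large radii. *Geom. Dedicata 162*, 95–107.

Gregor, K., D. J. Rezende, and D. Wierstra (2016). Variational intrinsic control. arXiv:1611.07507.

Haarnoja, T., A. Zhou, P. Abbeel, and S. Levine (2018). Soft actor-critic: off-policy maximum entropy deep reinforcement learning with a stochastic actor. In *ICML*.

Overton, M. L. and R. S. Womersley (1993). Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Math. Program. 62*, 321–357.

Park, S., J. Choi, J. Kim, H. Lee, and G. Kim (2022). Lipschitz-constrained unsupervised skill discovery. In *ICLR*. arXiv:2202.00914.

Park, S., O. Rybkin, and S. Levine (2024). METRA: scalable unsupervised RL with metric-aware abstraction. In *ICLR*. arXiv:2310.08887.

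Reizinger, P., B. Mucsányi, S. Guo, B. Eysenbach, B. Schölkopf, and W. Brendel (2025). Skill learning via policy diversity yields identifiable representations for reinforcement learning. Preprint.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sharma, A., S. Gu, S. Levine, V. Kumar, and K. Hausman (2020). Dynamics-aware unsupervised discovery of skills. In *ICLR*.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc. 128*, 3043–3046.

Zheng, C., J. Tuyls, J. Peng, and B. Eysenbach (2025). Can a MISL fly? Analysis and ingredients for mutual information skill learning. In *ICLR*.
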